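# The Optimal Gain of a Reconfigurable Intelligent Surface in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning (OTA-FL) aggregates local updates in the wireless channel, and a reconfigurable intelligent surface (RIS) can strengthen that channel. We determine how much an RIS with $N$ elements can accelerate non-convex learning by $m$ devices when both links are noisy and only estimated channel state information (CSI) is available. The convergence bound of Mao and Yener for this system has an error floor, and their estimate of the floor grows with $N$. We give a cross-layer algorithm with no floor, and a lower bound that applies to every protocol and every phase design. For Rayleigh fading and fixed CSI quality, the two bounds agree up to logarithmic factors whenever the downlink SNR is at most $\sqrt m$ times the uplink SNR. With exact local gradients, the RIS multiplies the SNR available for learning by $N^{3/2}$ when $N\le m$, and by $N^2/\sqrt m$ when $N\ge m$. We also characterize the trade-off with stochastic gradient noise.

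## I. Introduction

In federated learning (FL) [1], a parameter server (PS) and a set of devices train a common model without exchanging data. OTA-FL lets all devices transmit at once, so that the channel adds their updates [2]. When direct links are weak, a passive RIS can supply reflected paths. For a single receiver its power gain is of order $N^2$ [3]. In FL, however, the surface is shared by many devices, and its value has to be measured in training time.

Mao and Yener [4] study RIS-assisted OTA-FL with a noisy uplink, a noisy downlink and imperfect CSI. Their Theorem 1 bounds the squared gradient norm by seven terms. The uplink estimation term does not decay with the number of rounds, and the downlink estimation term increases with it. Their Corollary 1 estimates these terms by a Taylor approximation whose constant grows as $N^2$. The result therefore neither guarantees convergence to stationarity nor quantifies the benefit of a larger surface.

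Several other works analyze RIS-assisted learning. Reference [5] jointly optimizes device selection and phase shifts, and [7], [8] derive convergence bounds to guide resource allocation. The closest scaling result is that of Shi et al. [6]. They align the surface with the sum of the device channels and obtain unbiased aggregation, a mean-squared error of order $1/N$, and an $O(T^{-1/2})$ rate in $T$ rounds. They assume perfect CSI at the PS and an error-free downlink. The multicast capacity of an RIS is studied in [9], without a learning task.

Without an RIS, noise on both links is handled in [10] by increasing the SNR, and in [11] with an auxiliary coded channel. Reference [12] bounds the effect of imperfect CSI through the time-averaged aggregation error, and [13] obtains an $O(T^{-1/2})$ rate over heterogeneous uplinks. Lower bounds for convex optimization over a noisy uplink appear in [14], [15]. To our knowledge, no earlier work determines the optimal dependence of the training time on $N$.

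Our contributions are as follows.

- We give an algorithm that reaches any accuracy under the three learning assumptions of [4], with fixed power and fixed CSI quality (Theorem 1). In most iterations it steers the surface toward a small random set of devices.
- We prove a lower bound for arbitrary coding, scheduling, local computation and phase design (Theorem 2). It holds even with an ideal uplink.
- We deduce the minimax number of rounds up to logarithmic factors (Corollary 1). With exact gradients, the optimal RIS gain is $N^2/\sqrt{\min\{m,N\}}$. This exceeds the per-device gain $N+N^2/m$ of broadcasting to everyone by a factor of order $\sqrt{\min\{m,N\}}$.

We build on several known ideas. The phase rule for small sets is that of [6]. The gradient estimator is recursive as in [16], [17], and nested on a binary tree as in [18], [19]. Gradient differences are communicated as in [20]. The lower bound uses chains of hidden directions [21] and randomly revealed links [22]. Spreading each link weakly over many components, to gain a square-root factor under individual smoothness, is the principle of Peng, Tang and Jia [23]. Hard functions of low dimension are also known for oracle complexity [24]. The additional property we need, and construct, is that every link costs many devices an amount of received energy nearly proportional to the model dimension.

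Section II describes the model and Section III the algorithm. Section IV states the results, and Section V concludes. The proofs are in Appendices A–D. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. System Model

### A. Federated Learning Model

A PS and $m\ge2$ devices start from a common point $\mathbf w_0\in\mathbb R^q$. Their objective is
$$F(\mathbf w)=\frac1m\sum_{i=1}^mF_i(\mathbf w),\qquad F(\mathbf w_0)-\inf F\le\Delta .$$
The local losses $F_i$ may be non-convex and need not be similar.

In each round, the PS first sets the RIS phases and transmits $q$ symbols. Each device then makes at most $\tau\ge1$ adaptive queries for a stochastic gradient $\nabla F_i(\mathbf w,\xi)$, each with a fresh sample $\xi$. Finally, the devices transmit $q$ symbols simultaneously. After $T$ rounds the PS outputs $\hat{\mathbf w}$. The output is *$\varepsilon$-stationary* if $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\le\varepsilon^2$.

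### B. RIS-Assisted Communication Model

We use the signal model of [4]. In round $t$, the PS and device $i$ receive
$$\mathbf y_t^u=\sum_ih_t^{u,i}\mathbf x_t^i+\mathbf z_t^u,\qquad \mathbf y_t^{d,i}=h_t^{d,i}\mathbf x_t^d+\mathbf z_t^{d,i}.$$
The noise entries are independent, with laws $\mathcal{CN}(0,\sigma_u^2)$ and $\mathcal{CN}(0,\sigma_d^2)$. The power constraints are
$$\mathbb E\|\mathbf x_t^i\|^2\le P_u,\qquad \mathbb E\|\mathbf x_t^d\|^2\le P_d,\tag{1}$$
where the expectation is over all randomness of the run.

Omitting the round and the direction, the effective channel is
$$h^i=d^i+\sum_{n=1}^N\theta_na_nc_n^i,\qquad|\theta_n|=1.$$
Here $\mathbf a$ is the RIS–PS channel, $\mathbf c^i$ is the device–RIS channel, and $d^i$ is the direct link. We take Rayleigh fading, as in the experiments of [4], independent across paths, rounds and directions. The path loss is common to all devices and is absorbed into the noise variances, so $\mathbf a,\mathbf c^i\sim\mathcal{CN}(0,\mathbf I_N)$. The direct link has variance at most $N$. The SNRs per symbol through one element are
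$$\gamma_u=\frac{P_u}{q\sigma_u^2},\qquad\gamma_d=\frac{P_d}{q\sigma_d^2}.$$

Each path is estimated with an independent additive Gaussian error. After the estimates are normalized, this means
$$\mathbf a=\rho_1\hat{\mathbf a}+\sqrt{1-\rho_1^2}\,\tilde{\mathbf a},\qquad \mathbf c^i=\rho_2\hat{\mathbf c}^i+\sqrt{1-\rho_2^2}\,\tilde{\mathbf c}^i,$$
where the vectors on the right are independent $\mathcal{CN}(0,\mathbf I_N)$ and only the hatted ones are observed. The CSI quality is $\rho=\rho_1\rho_2\in(0,1]$.

A *protocol* is any collection of measurable rules for the phases, signals, queries and output that satisfies (1). All terminals may use unlimited memory, a common random seed, and the current and past channel estimates. The phases may depend on everything the PS knows. There is no other channel between the terminals.

## III. Joint Communication and Learning Design

Define
$$R_u=1+\frac{m+1/(N\gamma_u)}{\rho^2(N+m)},\qquad R_d(b)=\frac{b}{\rho^2N(N+b)\gamma_d},\qquad b_0=\sqrt{\min\{m,N\}}.$$

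### A. Phase Design

To serve a set $S$ of $s$ devices in either direction, we choose the phases and a rotation $\varphi_i$ at each device.

- If $s\le N$, set $\theta_n=\exp\big(-\mathrm j\angle(\hat a_n\sum_{i\in S}\hat c^i_n)\big)$ and $\varphi_i=1$.
- If $s>N$, set $\theta_n=1$ and $\varphi_i=\exp\big(-\mathrm j\angle\sum_n\hat a_n\hat c_n^i\big)$.

No channel estimate is inverted.

**Lemma 1.** *The gains $\varphi_ih^i$, $i\in S$, have a common mean $\mu>0$ with $\mu^2\ge\rho^2N(N+s)/(4s)$. For all fixed vectors $\mathbf v^i$,*
$$\mathbb E\Big\|\sum_{i\in S}(\varphi_ih^i-\mu)\mathbf v^i\Big\|^2\le2N\sum_{i\in S}\|\mathbf v^i\|^2+\Big\|\sum_{i\in S}\mathbf v^i\Big\|^2.$$

*Proof.* See Appendix A.

### B. Power Control for Uplink and Downlink

We use three transmission modes.

*Analog uplink.* Let $S$ be a uniformly random set of size $s$. Suppose its devices hold real vectors with $\mathbb E[\|\mathbf v^i\|^2\mid S]\le r^2$. Device $i\in S$ sends $\varphi_i\sqrt{mP_u/s}\,\mathbf v^i/r$. This satisfies (1), since the device is selected with probability $s/m$. The PS multiplies $\operatorname{Re}\mathbf y^u$ by $r/(\mu\sqrt{smP_u})$ and averages over $n$ repetitions.

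*Digital downlink.* To deliver $\mathbf v\in\{\pm1\}^q$ to $S$, the PS repeatedly sends $\sqrt{P_d/q}\,\mathbf v$.

*Digital uplink.* To deliver separate vectors $\mathbf v^i\in\{\pm1\}^q$, all $m$ devices repeatedly send $\zeta_i\varphi_i\sqrt{P_u/q}\,\mathbf v^i$. The $\zeta_i$ are independent random signs, redrawn from the seed in each round.

**Lemma 2.**

*(a) Given $S$ and the messages, the analog uplink is unbiased for $\bar{\mathbf v}=s^{-1}\sum_{i\in S}\mathbf v^i$. Its mean-squared error is at most*
$$\frac{R_u}{n}\Big(\frac{8r^2}{s}+4\,\mathbb E\|\bar{\mathbf v}\|^2\Big).$$

*(b) For $\delta\le1/2$, an error probability of at most $\delta$ per decoded bit is achieved in $C(R_u+R_d(s))\log(1/\delta)$ rounds on the digital downlink. On the digital uplink, $CmR_u\log(1/\delta)$ rounds suffice.*

*Proof.* See Appendix A.

### C. Learning Algorithm

Fix a real parameter $b\in[b_0,m]$. With $L,\sigma,G$ as in Section IV, set
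$$J=\lceil\log_2m\rceil,\qquad\eta=\frac1{3L\sqrt J},\qquad\varepsilon_1^2=\frac{\varepsilon^2}{64J},$$
$$K=\Big\lceil\frac{16\sqrt J\,L\Delta}{\varepsilon^2}\Big\rceil,\qquad M=1+\Big\lfloor\frac{2\sigma^2}{b\varepsilon_1^2}\Big\rfloor.$$
The *level* of iteration $k$ is the largest $\ell\le J$ such that $2^\ell$ divides $k$. For $\ell<J$, let
$$s_\ell=\begin{cases}\min\{m,\lceil2^\ell b\rceil\},&2^\ell<b_0,\\ m,&2^\ell\ge b_0.\end{cases}$$
The quantizer $\mathcal Q$ projects onto the ball of radius $G$, and then rounds each coordinate toward zero on the grid $(\varepsilon_1/\sqrt q)\mathbb Z$. Hence
$$\|\mathcal Q(\mathbf g)-\mathbf v\|\le\|\mathbf g-\mathbf v\|+\varepsilon_1\quad\text{whenever }\|\mathbf v\|\le G.\tag{2}$$

**Algorithm 1.** For $k=0,\dots,K-1$, let $\ell$ be the level of $k$.

1. If $\ell=J$:
   - The PS sends $\mathbf w_k$ digitally to all devices.
   - Each device averages $mM$ stochastic gradients at $\mathbf w_k$, applies $\mathcal Q$, and returns the result digitally.
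   - The PS sets $\mathbf g_k$ to the mean of these vectors.
2. If $\ell<J$:
   - Put $k^-=k-2^\ell$, and draw a fresh uniformly random set $S$ of size $s_\ell$ from the seed.
   - The PS sends $\mathbf w_k$ and $\mathbf w_{k^-}$ digitally to $S$.
   - Device $i\in S$ forms $\mathbf v^i$, the mean of $M$ stochastic gradients at $\mathbf w_k$ minus the mean of $M$ at $\mathbf w_{k^-}$.
   - The devices use the analog uplink with $r^2=L^2\|\mathbf w_k-\mathbf w_{k^-}\|^2+b\varepsilon_1^2$ and $n=\lceil64J2^\ell R_u\rceil$.
   - The PS adds the result to $\mathbf g_{k^-}$ to obtain $\mathbf g_k$.
3. The PS sets $\mathbf w_{k+1}=\mathbf w_k-\eta\mathcal Q(\mathbf g_k)$.

The output is drawn uniformly from $\mathbf w_0,\dots,\mathbf w_{K-1}$.

Each device computes $r$ from the points it has decoded. Thus (1) holds even after a decoding error.

## IV. Convergence Analysis

The learning assumptions are those of [4]. They hold for every device and all points.

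**Assumption 1.** $\|\nabla F_i(\mathbf w)-\nabla F_i(\mathbf w')\|\le L\|\mathbf w-\mathbf w'\|$.

**Assumption 2.** $\mathbb E\nabla F_i(\mathbf w,\xi)=\nabla F_i(\mathbf w)$ and $\mathbb E\|\nabla F_i(\mathbf w,\xi)-\nabla F_i(\mathbf w)\|^2\le\sigma^2$.

**Assumption 3.** $\mathbb E\|\nabla F_i(\mathbf w,\xi)\|^2\le G^2$.

**Theorem 1 (Convergence).** *Let Assumptions 1–3 hold, let $0<\varepsilon\le G$, and let $b\in[b_0,m]$. Algorithm 1 satisfies (1) and is $\varepsilon$-stationary. Its number of rounds is*
$$T\le C\Lambda^4\Big(\frac{L\Delta}{\varepsilon^2}+m\Big)\Bigg[\underbrace{1+\frac{m+1/(N\gamma_u)}{\rho^2(N+m)}}_{\text{fading and uplink noise}}+\underbrace{\frac{b}{\rho^2N(N+b)\gamma_d}}_{\text{downlink noise}}+\underbrace{\frac{\sigma^2}{b\tau\varepsilon^2}}_{\text{gradient noise}}\Bigg],$$
*where $\Lambda=\log\big(2mq(1+G/\varepsilon)(1+L\Delta/\varepsilon^2)\big)$.*

*Proof.* See Appendix B.

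For comparison with [4, Theorem 1], take $b=m$ and solve for $\varepsilon$. Write $\tilde O$ and $\tilde\Theta$ for bounds up to logarithmic factors. For large $T$,
$$\min_k\mathbb E\|\nabla F(\mathbf w_k)\|^2=\tilde O\left(\sqrt{\frac{L\Delta\sigma^2}{m\tau T}}+\frac{L\Delta\,(R_u+R_d(m))}{T}\right).$$
Every channel effect now decays as $1/T$ and decreases with $N$, and $G$ enters only through a logarithm. Unequal aggregation weights $\alpha_i$ are covered by applying the theorem to the losses $m\alpha_iF_i$. This multiplies $L$, $\sigma$ and $G$ by $m\max_i\alpha_i$.

When the downlink is the bottleneck, a smaller $b$ is better. The next theorem shows that the resulting trade-off is unavoidable.

**Theorem 2 (Lower bound).** *Let $L\Delta\ge Cm\varepsilon^2$ and $G^2\ge\sigma^2+CL\Delta$. Suppose a $T$-round protocol is $\varepsilon$-stationary on every problem that satisfies Assumptions 1–3 and has initial gap at most $\Delta$. Put $\Lambda_1=\log(2m\tau TL\Delta/\varepsilon^2)$ and $b_1=\max\{1,\sqrt{\min\{m,\rho^2N\}}\}$. If $q\ge C\Lambda_1^2$, then*
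$$T\ge\frac{c}{\Lambda_1^3}\,\frac{L\Delta}{\varepsilon^2}\left[1+\min_{b_1\le b\le m}\Big(\frac{b}{N(\rho^2N+b)\gamma_d}+\frac{\sigma^2}{b\tau\varepsilon^2}\Big)\right].$$
*This holds even if the uplink is noiseless and has unlimited capacity.*

*Proof.* See Appendix C.

Let $T^*$ be the least number of rounds in which some protocol is $\varepsilon$-stationary on this whole class.

**Corollary 1 (Optimal RIS gain).** *Let $L\Delta\ge Cm\varepsilon^2$, $G^2\ge\sigma^2+CL\Delta$ and $\gamma_d\le\sqrt m\,\gamma_u$. Let $q\ge C\Lambda_1^2$, with $\Lambda_1$ evaluated at the bound of Theorem 1. For fixed $\rho$ and all $N\ge1$,*
$$T^*=\tilde\Theta\left(\frac{L\Delta}{\varepsilon^2}\left[1+\min_{b_0\le b\le m}\Big(\frac{b}{\rho^2N(N+b)\gamma_d}+\frac{\sigma^2}{b\tau\varepsilon^2}\Big)\right]\right).$$
*If $\rho^2N\ge m$, the hidden constants do not depend on $\rho$. In particular, for $\sigma=0$,*
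$$T^*=\tilde\Theta\left(\frac{L\Delta}{\varepsilon^2}\left[1+\frac{\sqrt{\min\{m,N\}}}{\rho^2N^2\gamma_d}\right]\right).\tag{3}$$

*Proof.* See Appendix D.

Equation (3) gives a rule for sizing the surface. For fixed $\rho$ and $\gamma_d\le1$, the round count $\tilde O(L\Delta/\varepsilon^2)$ of error-free gradient descent is attainable if and only if, up to logarithmic factors,
$$N\gtrsim\min\big\{\gamma_d^{-2/3},\ m^{1/4}\gamma_d^{-1/2}\big\}.$$
With full participation ($b=m$), the bound of Theorem 1 would instead call for $N\gtrsim\min\{\gamma_d^{-1},\,m^{1/2}\gamma_d^{-1/2}\}$.

## V. Conclusion

We have replaced the error floor in the convergence theorem of [4] by a round complexity for a new algorithm, and shown that its dependence on the surface size is optimal up to logarithmic factors. The optimal gain comes from choosing the participating devices and the phases together, on several time scales.

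The analysis assumes identically distributed Rayleigh channels and, like [4], does not charge for channel estimation. Theorem 1 and Theorem 2 hold for all SNRs, but they need not match when $\gamma_d\gg\sqrt m\,\gamma_u$. That regime and the exact logarithmic factors remain open.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** A $\mathcal{CN}(0,v)$ variable has mean modulus $\sqrt{\pi v}/2$.

Let $s\le N$. By symmetry over $S$,
$$\mathbb E[\theta_na_nc_n^i]=\frac\rho s\,\mathbb E|\hat a_n|\;\mathbb E\Big|\sum_{l\in S}\hat c_n^l\Big|=\frac{\pi\rho}{4\sqrt s}.$$
So $\mu=\pi\rho N/(4\sqrt s)$. The vectors $\theta_na_n\sum_ic_n^i\mathbf v^i$ are independent over $n$. Since $|\theta_n|=1$, each has second moment $\sum_i\|\mathbf v^i\|^2$. The direct links are independent of them and add variance at most $N\sum_i\|\mathbf v^i\|^2$. This proves the variance bound.

Let $s>N$. Given $(\mathbf a,\hat{\mathbf a})$, the gains are independent and have second moments at most $N+\|\mathbf a\|^2$. Gaussian regression of $\sum_na_nc^i_n$ on $\sum_n\hat a_n\hat c_n^i$ gives their common conditional mean:
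$$\frac{\sqrt\pi}2\rho_2\frac{\hat{\mathbf a}^H\mathbf a}{\|\hat{\mathbf a}\|}=\frac{\sqrt\pi}2\rho_2\Big(\rho_1\|\hat{\mathbf a}\|+\sqrt{1-\rho_1^2}\,Z\Big),$$
where $Z\sim\mathcal{CN}(0,1)$ is independent of $\hat{\mathbf a}$. This mean has variance at most 1, because $\operatorname{Var}\|\hat{\mathbf a}\|\le\mathbb E(\|\hat{\mathbf a}\|^2-N)^2/N=1$. The law of total variance gives the variance bound. Also, $\|\hat{\mathbf a}\|\ge\sum_n|\hat a_n|/\sqrt N$ gives $\mu\ge\pi\rho\sqrt N/4$.

In both cases, $\mu^2\ge(\pi/4)^2\rho^2N\max\{1,N/s\}\ge\rho^2N(N+s)/(4s)$. ∎

**Proof of Lemma 2.** (a) By Lemma 1, one repetition is unbiased, with mean-squared error at most
$$\frac1{\mu^2}\Big(\frac{2Nr^2}{s}+\frac{r^2}{sm\gamma_u}+\mathbb E\|\bar{\mathbf v}\|^2\Big).$$
Substitute $1/\mu^2\le4m/(\rho^2N(N+m))$. The repetitions are conditionally independent, so averaging divides the error by $n$.

(b) Lemma 1 gives $\mathbb E|\varphi_ih^i-\mu|^2\le3N$. On the downlink, each coordinate of $\operatorname{Re}(\varphi_i\mathbf y^{d,i})/(\mu\sqrt{P_d/q})$ is unbiased for the transmitted sign. Its variance is at most
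$$(3N+1/\gamma_d)/\mu^2\le12(R_u+R_d(s)).$$
On the uplink, the random signs make each coordinate of $\operatorname{Re}(\zeta_i\mathbf y^u)/(\mu\sqrt{P_u/q})$ unbiased for the sign of device $i$. Its second moment is at most
$$\big(m(\mu^2+3N)+1/\gamma_u\big)/\mu^2\le12mR_u.$$
Let $V$ be the relevant bound. By Chebyshev's inequality, the mean of $\lceil4V\rceil$ repetitions has the wrong sign with probability at most $1/4$. By Hoeffding's inequality, a majority vote over $C\log(1/\delta)$ such means errs with probability at most $\delta$. ∎

## Appendix B. Proof of Theorem 1

We first analyze the ideal run, in which all digital messages are delivered correctly. Write $\mathbf e_k=\mathbf g_k-\nabla F(\mathbf w_k)$ and
$$\mathcal E=\sum_{k<K}\mathbb E\|\mathbf e_k\|^2,\qquad\mathcal G=\sum_{k<K}\mathbb E\|\nabla F(\mathbf w_k)\|^2,\qquad\mathcal W=\sum_{k<K}\mathbb E\|\mathbf w_{k+1}-\mathbf w_k\|^2.$$
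Assumptions 2 and 3 imply $\|\nabla F_i\|\le G$.

**Error of one iteration.** At level $J$, each local mean has variance at most $\sigma^2/(mM)\le\varepsilon_1^2/2$. By (2) and convexity, $\mathbb E\|\mathbf e_k\|^2\le3\varepsilon_1^2$.

At level $\ell<J$, condition on the past and put
$$\boldsymbol\delta_k=\nabla F(\mathbf w_k)-\nabla F(\mathbf w_{k^-}),\qquad V_k=4^{-\ell}L^2\|\mathbf w_k-\mathbf w_{k^-}\|^2+\varepsilon_1^2.$$
Since $2\sigma^2/M\le b\varepsilon_1^2$, each message has second moment at most $r^2$.

The mean $\bar{\mathbf v}$ is unbiased for $\boldsymbol\delta_k$, with variance at most $V_k$. Indeed, gradient noise contributes at most $2\sigma^2/(Ms_\ell)\le\varepsilon_1^2$. Device sampling contributes nothing if $s_\ell=m$. Otherwise it contributes at most $L^2\|\mathbf w_k-\mathbf w_{k^-}\|^2/s_\ell$, and then $s_\ell\ge2^\ell b\ge4^\ell$.

In all cases $s_\ell\ge\max\{2^\ell,b\}$, so $r^2/(2^\ell s_\ell)\le V_k$. By Lemma 2(a), the increment $\mathbf e_k-\mathbf e_{k^-}$ has conditional mean zero and conditional second moment at most
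$$V_k+\frac{V_k}{8J}+\frac{\|\boldsymbol\delta_k\|^2+V_k}{16J2^\ell}.$$
Therefore
$$\mathbb E\|\mathbf e_k\|^2\le\mathbb E\|\mathbf e_{k^-}\|^2+\mathbb E\Big[2V_k+\frac{\|\boldsymbol\delta_k\|^2}{16J2^\ell}\Big].\tag{4}$$

**Accumulated error.** Iterate (4) until an index of level $J$ is reached. An index $j$ of level $\ell<J$ occurs in the expansion of $k$ exactly when $j\le k<j+2^\ell$.

There are at most $K/2^\ell$ indices $j<K$ of level $\ell$, and their intervals $[j^-,j]$ are disjoint. Moreover,
$$\|\mathbf w_j-\mathbf w_{j^-}\|^2\le2^\ell\sum_{j^-\le k<j}\|\mathbf w_{k+1}-\mathbf w_k\|^2,\qquad\|\boldsymbol\delta_j\|^2\le2\|\nabla F(\mathbf w_j)\|^2+2\|\nabla F(\mathbf w_{j^-})\|^2.$$
Each level below $J$ thus contributes at most $2L^2\mathcal W+2K\varepsilon_1^2+\mathcal G/(8J)$ to $\mathcal E$. Adding level $J$,
$$\mathcal E\le2JL^2\mathcal W+5JK\varepsilon_1^2+\mathcal G/8.\tag{5}$$

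**Descent.** Smoothness gives
$$F(\mathbf w_{k+1})\le F(\mathbf w_k)-\frac\eta2\|\nabla F(\mathbf w_k)\|^2+\frac\eta2\|\mathcal Q(\mathbf g_k)-\nabla F(\mathbf w_k)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|\mathbf w_{k+1}-\mathbf w_k\|^2.$$
Sum over $k$, and use (2) and $\eta^{-2}-L/\eta\ge6JL^2$:
$$\mathcal G\le2\Delta/\eta+2\mathcal E+2K\varepsilon_1^2-6JL^2\mathcal W.$$
With (5), this gives
$$\frac{\mathcal G}K\le\frac{8\sqrt J\,L\Delta}K+16J\varepsilon_1^2\le\frac34\varepsilon^2.$$

**Decoding errors.** The vector $\mathbf w_k-\mathbf w_0$ lies on a grid of spacing $\eta\varepsilon_1/\sqrt q$ and has norm at most $K\eta G$. So every digital message needs $O(\Lambda)$ bits per coordinate, and at most $CKmq\Lambda$ bits are decoded in total.

By a union bound, we can choose $\log(1/\delta)=O(\Lambda)$ so that an error occurs with probability at most $\varepsilon^2/(4G^2)$. The real and ideal runs agree until the first error. Since $\|\nabla F\|\le G$, errors add at most $\varepsilon^2/4$ to $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2$. The output is therefore $\varepsilon$-stationary.

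**Number of rounds.** At level $\ell$, the size $s$ of the downlink set satisfies $R_d(s)\le2^{\ell+1}R_d(b)$. If $2^\ell<b_0$, this follows from $b\le s\le2^{\ell+1}b$. Otherwise $s=m$, and $b_0\le N$ gives
$$\frac m{N+m}\le\frac{b_0^2}N\le2^{\ell+1}\frac{b_0}{N+b_0}\le2^{\ell+1}\frac b{N+b}.$$
Also $m\le2^J<2m$. By Lemma 2 and the choices of $M$ and $n$, an iteration of any level $\ell\le J$ takes at most
$$C2^\ell\Lambda^2\Big(R_u+R_d(b)+\frac{\sigma^2}{b\tau\varepsilon^2}\Big)$$
rounds, including local computation. The sum of $2^\ell$ over all iterations is at most $(J+1)K+2m$. The stated bound follows. ∎

## Appendix C. Proof of Theorem 2

We construct a loss whose stationary points can be reached only by finding $K$ hidden vectors in order. We then show that each vector must reach many devices over the downlink, and bound the energy that the RIS can deliver to them. Symbols introduced here are local to this appendix.

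### 1) The hard function

**Steps and registers.** Traverse a complete binary tree of height $H$ depth first. Record one *step* on entering each node and one on leaving it. This gives steps $k=1,\dots,K$, with $K=2^{H+2}-2$.

A step at a node of height $h$ has radius $r_k=2^{h/2}$, and we put $r_0=r_1$. Consecutive radii differ by a factor of at most $\sqrt2$. For a step $k$ at a non-root node, let $e(k)>k$ be the step that leaves its parent.

Split the $q$ coordinates into a scalar *clock* $s$ and $4(H+1)$ *registers*, each of dimension $p=\lfloor(q-1)/(4H+4)\rfloor$. Remaining coordinates are unused. The register of a step is determined by three labels: its height, whether its node is a left or right child, and whether it enters or leaves. The root counts as a left child.

Let $\mathbf y_k$ be the content of the register of step $k$, divided by $r_k$. If $k<k'$ share a register, their nodes have different parents of equal height. Hence $k'\ge e(k)+2$.

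**Functions of the clock.** Fix a $C^\infty$ function $\chi$ that is 0 on $(-\infty,0]$, is 1 on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Put $s_0=0$ and $s_k=s_{k-1}+10r_k$. Define $\lambda_0(s)=1-\chi(s)$ and
$$\begin{aligned}
\lambda_k(s)&=\chi(s-s_{k-1})-\chi(s-s_k),&\beta_k(s)&=r_k^{-1}\chi'\big((s-s_{k-1})/r_k-4\big),\\
\kappa_k(s)&=\chi\big(2-\operatorname{dist}(s,[s_{k-1},s_k])/r_k\big),\quad&\omega_k(s)&=\chi\big(2-|s-s_k|/r_k\big).
\end{aligned}$$
The last formula is also used for $k=0$. Each $\beta_k$ is a probability density.

For $k\ge1$, put $\bar D_k=20r_k+\sum_{j:e(j)=k}\bar D_j$. For $k\ge0$, define the *depth*
$$D_k(s)=\int_0^s\Big(2\lambda_k+\beta_k\sum_{j:e(j)=k}\bar D_j-\bar D_k\beta_{e(k)}\Big).$$
The last term is omitted when $e(k)$ is undefined.

For $k\ge1$, $D_k$ rises from 0 to $\bar D_k$ on $[s_{k-1},s_k+1]$. If $e(k)$ is defined, $D_k$ returns to 0 inside $[s_{e(k)-1}+1,s_{e(k)}]$, where its depth passes to step $e(k)$. Summing over the subtree of a step of height $h$ gives
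$$0\le D_k\le\bar D_k\le40\sum_{h'=0}^h2^{h-h'}2^{h'/2}\le Cr_k^2.\tag{6}$$

**Functions of the registers.** Let $\mathbf u_1,\dots,\mathbf u_K\in\mathbb R^p$ be the hidden vectors. Put $\psi_0=1$ and
$$\psi_k=\chi\big(3-16\|\mathbf y_k-\mathbf u_k\|\big),\qquad\bar\psi_k=\chi\big((4-16\|\mathbf y_k-\mathbf u_k\|)/3\big).$$
A point *hits* $k\ge1$ if $\|\mathbf y_k-\mathbf u_k\|<1/4$. Every point hits 0. At a point that does not hit $k$, the functions $\psi_k,\bar\psi_k$ and their gradients vanish.

Define
$$\Phi(\mathbf y)=\int_0^{\|\mathbf y\|}\min\{t,2\}\,dt,\qquad\Pi(\mathbf y)=\frac{\mathbf y}{\|\mathbf y\|}\int_0^{\|\mathbf y\|}\chi(3-t)\,dt,\qquad\Pi(0)=0.$$
The map $\Pi$ is the identity on $\|\mathbf y\|\le2$. It satisfies $\|\Pi\|\le3$, $\|\mathrm D\Pi\|\le1$ and $\|\mathrm D^2\Pi\|\le C$.

For absolute constants $A_1,A_2$ chosen below, let
$$\begin{aligned}
f={}&A_2\Big(s-\sum_{k=0}^KD_k\psi_k\Big)-A_1\sum_{k=1}^Kr_k\kappa_k\bar\psi_k+\sum_{\text{registers}}r\,\Phi(\mathbf y)\\
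&-\sum_{k=0}^{K-1}\omega_k\psi_k\,r_{k+1}\langle\mathbf u_{k+1},\Pi(\mathbf y_{k+1})\rangle-\sum_{k=1}^{K-1}\omega_k\psi_{k+1}\,r_k\langle\mathbf u_k,\Pi(\mathbf y_k)\rangle.
\end{aligned}\tag{7}$$
In the third sum, each register appears once, with its radius $r$ and normalized content $\mathbf y$. We call the five parts the *depth*, *guard*, *confinement*, *forward* and *backward* terms.

Apart from confinement, the terms involving a non-root step $k$ vanish unless $s\in[s_{k-1}-3r_k,\,s_{e(k)}]$. If a later step $k'$ shares its register, then $s_{k'-1}-3r_{k'}>s_{k'-2}\ge s_{e(k)}$. So at each clock value, every register is used by at most one step.

**Local losses.** Split the devices into $B\in[2,m]$ groups, of sizes $m_j\ge m/(2B)$. Draw independent *shares* $\mathbf v_{k,j}\sim\mathcal N(0,\mathbf I_p/p)$, and set
$$\mathbf u_k=\frac1{\sqrt B}\sum_{j=1}^B\mathbf v_{k,j},\qquad\mathbf u_k^i=\frac{m}{m_j\sqrt B}\,\mathbf v_{k,j}\quad\text{for device $i$ in group $j$}.$$
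Let $\xi\sim\mathrm{Bernoulli}(\vartheta)$. Obtain $f_i(\cdot,\xi)$ from (7) by replacing $\mathbf u_{k+1}$ with $(\xi/\vartheta)\mathbf u_{k+1}^i$ in the inner products of the forward terms. Then the functions $f_i=\mathbb E_\xi f_i(\cdot,\xi)$ have average $f$.

Call the instance *regular* if all $\mathbf u_k$ and $\mathbf v_{k,j}$ have norm at most $3/2$. By Gaussian concentration, this fails with probability at most $K(m+1)e^{-p/8}$.

**Lemma 3.** *For suitable $A_1,A_2$, every regular instance has the following properties.*

*(a) $\nabla f_i$ is $C\sqrt B$-Lipschitz, $\|\nabla f_i\|^2\le C(K+B)$, and $f(0)-\inf f\le CK$. The stochastic gradient has variance at most $CB(1/\vartheta-1)$.*

*(b) Every point with $\|\nabla f\|<1/8$ hits $K$.*

*Proof.* (a) By (6), the second derivatives of $D_k\psi_k$ within its register have norm at most $CD_k/r_k^2\le C$. At a given clock value, these blocks lie in distinct registers. At most six of the $D_k$ vary at once, with $|D_k'|\le Cr_k$ and $|D_k''|\le C$. So the clock and mixed second derivatives are also bounded by $C$.

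The confinement is separable over registers, and its gradient is 1-Lipschitz. At each clock value, only a bounded number of guard, forward and backward terms are nonzero. Their first and second derivatives are bounded by $C$, except for the forward terms of $f_i$. For those the bound is $C\sqrt B$, since $\|\mathbf u_k^i\|\le3\sqrt B$. This proves the smoothness and variance bounds.

Apart from the forward terms, the gradient in a register of radius $r$ has norm at most $Cr$, and the clock derivative is at most $C\sqrt K$ in absolute value. The squared radii of the registers sum to at most $CK$. This proves the gradient bound.

Finally, $s-D_0(s)\ge-1$ and $\sum_{k\ge1}D_k\le2s_K\le CK$. The confinement is nonnegative, and the guard, forward and backward terms of $f$ are bounded by $C\sqrt K$. The depth and confinement terms vanish at the origin. This proves the bound on the gap.

(b) Suppose $\|\nabla f\|<1/8$. Call step $k\ge1$ *active* if $s\in[s_{k-1},s_k+1]$, and call step 0 active if $s\le1$. At most two steps are active, and they are consecutive.

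*First, each active $\psi_k$ is locally equal to 0 or to 1.* Otherwise $k\ge1$ and $\|\mathbf y_k-\mathbf u_k\|\in[1/8,3/16]$. Differentiate $f$ in the register of $k$, along the unit vector in direction $\mathbf y_k-\mathbf u_k$. The depth term contributes a nonnegative amount. The guard contributes at least $cA_1$, because $\kappa_k=1$. The other terms contribute at most $C$ in absolute value, independently of $A_1$ and $A_2$. For large $A_1$ this is a contradiction.

*Second, two active steps $k,k+1$ have $\psi_k=\psi_{k+1}$.* Here $\omega_k=1$ and all other $\omega_l$ vanish. Suppose the values differ, and let $j$ be the step with $\psi_j=0$. Then $j\ge1$ and $\|\mathbf y_j-\mathbf u_j\|>3/16$. The gradient in its register is
$$\nabla\Phi(\mathbf y_j)-\mathrm D\Pi(\mathbf y_j)^\top\mathbf u_j+\alpha(\mathbf y_j-\mathbf u_j),$$
where $\alpha\ge0$ comes from the guard. If $\|\mathbf y_j\|\le2$, this equals $(1+\alpha)(\mathbf y_j-\mathbf u_j)$, whose norm exceeds $3/16$. If $\|\mathbf y_j\|>2$, then $\alpha=0$ and the norm is at least $2-3/2$. Both cases are contradictions.

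*Third, consider the clock derivative.* It equals
$$\partial_sf=A_2\Big(1-2\sum_k\lambda_k\psi_k-\sum_j\bar D_j\beta_{e(j)}\big(\psi_{e(j)}-\psi_j\big)\Big)+O(A_1).$$
The functions $\lambda_k$ and $\beta_k$ vanish unless $k$ is active. If no active step has $\psi_k=1$, the bracket is at least 1. If all active steps have $\psi_k=1$ and $s\le s_K$, then $\sum_k\lambda_k=1$ and the bracket is at most $-1$.

For $A_2$ large compared with $A_1$, both cases are excluded. Hence $s>s_K$ and some active step has $\psi_k=1$. That step must be $K$. ∎

**Scaling.** Put $L'=L/(C\sqrt B)$ and
$$F_i(\mathbf w,\xi)=\frac{(16\varepsilon)^2}{L'}\,f_i\Big(\frac{L'(\mathbf w-\mathbf w_0)}{16\varepsilon},\xi\Big),\qquad\frac1\vartheta=1+\frac{c\sigma^2}{B\varepsilon^2}.$$
Choose the largest $H$ for which Lemma 3(a) bounds the initial gap by $\Delta$. Then
$$K\asymp\frac{L\Delta}{\sqrt B\,\varepsilon^2},\qquad K\ge6,\qquad p\ge\frac{cq}{\Lambda_1}.\tag{8}$$
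Regular instances satisfy Assumptions 1 and 2. They satisfy Assumption 3 because $\sigma^2+C\varepsilon^2(K+B)\le\sigma^2+CL\Delta$.

Hits are understood in the rescaled coordinates. A point that does not hit $K$ has $\|\nabla F\|\ge2\varepsilon$. So on each regular instance, the output hits $K$ with probability at least $3/4$.

### 2) What a protocol must communicate

Order the queries by round, then by device, then by local order. Count the output as a final query, so that there are at most $Q=m\tau T+1$ queries. Probabilities in this part refer to the unconditioned Gaussian shares.

Suppose that, given some information, at least $B/2$ shares of $\mathbf u_k$ are still independent with their original law. The conditional density of $\mathbf u_k$ is then at most $(p/\pi)^{p/2}$. A ball of radius $1/4$ has volume at most $(2\pi e/(16p))^{p/2}$. So a point determined by that information satisfies
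$$\Pr(\text{it hits }k)\le(e/8)^{p/2}\le e^{-p/2}.\tag{9}$$

Let $\mathcal O_k$ be the gradient oracle obtained by setting $\psi_j=\bar\psi_j=0$ for all $j\ge k$. It agrees with the true oracle at every point that hits no $j\ge k$. Its answers do not involve the shares of steps after $k$. They involve a share of step $k$ only if the query hits $k-1$ and $\xi=1$, and then only the share of the querying group.

A group is *informed about $k$* once one of its members has made a query that hits $k-1$ and has $\xi=1$. A *skip* is a query that hits some $k\ge1$ while at most $B/2$ groups are informed about $k$.

**Lemma 4.** *The probability of a skip is at most $KQe^{-p/2}$.*

*Proof.* Suppose the first skip concerns step $k$. No earlier query hit any $j\ge k$. Otherwise, in the absence of earlier skips, $k$ would already have been hit with more than $B/2$ groups informed. So the run agrees with the run under $\mathcal O_k$ up to the choice of the skipping query.

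In the run under $\mathcal O_k$, condition on all randomness except the shares of step $k$. The run reads such a share only when its group becomes informed. Given the shares read so far, the others remain independent Gaussians. Apply (9), and take a union bound over steps and queries. ∎

Let $t_k$ be the round of the first hit of $k\ge1$, and put $t_0=0$.

**Lemma 5.** *Outside an event of probability at most $mK\sqrt{KQ}\,e^{-p/8}$, every run without a skip has the following property. Whenever device $i$ hits a step $k\ge1$ in round $t$,*
$$\sum_{t_{k-1}<t'\le t}|h_{t'}^{d,i}|^2\|\mathbf x_{t'}^d\|^2>\frac{p\,\sigma_d^2}8.\tag{10}$$

*Proof.* Fix $i$ and $k$. For $k\ge2$, let $t^*$ be the round in which the run under $\mathcal O_{k-1}$ first hits $k-1$, with $t^*=\infty$ if it never does. For $k=1$, put $t^*=0$.

Define an *isolated copy* of device $i$. Through round $t^*$, it receives the downlink outputs of that run. Afterwards it receives only the noise $\mathbf z_t^{d,i}$. Its queries are answered by $\mathcal O_k$.

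Among the shares of steps $k,\dots,K$, the queries of the copy depend only on its own share of step $k$. Since $B-1\ge B/2$, (9) shows that the copy hits some $j\ge k$ with probability at most $KQe^{-p/2}$.

Now condition on all randomness except the normalized noises $\mathbf z_t=\mathbf z_t^{d,i}/\sigma_d$. Let $\mathcal A$ be the set of noise sequences on which the copy hits some $j\ge k$.

In the true run, put $\mathbf m_t=h_t^{d,i}\mathbf x_t^d/\sigma_d$ if $t>t^*$ and the signal energy received in rounds $t^*+1,\dots,t$ is at most $p\sigma_d^2/8$. Put $\mathbf m_t=0$ otherwise. Then $\mathbf m_t$ is determined by $\mathbf z_1,\dots,\mathbf z_{t-1}$, and $\sum_t\|\mathbf m_t\|^2\le p/8$.

Suppose there is no skip and (10) fails. Then $t^*=t_{k-1}$, and the true run agrees with the run under $\mathcal O_{k-1}$ through the downlink of round $t^*$. Replacing $\mathbf z$ by $\mathbf z+\mathbf m$ changes nothing up to that round. With this noise, the copy reproduces device $i$ up to and including its first query that hits some $j\ge k$. Hence $\mathbf z+\mathbf m\in\mathcal A$.

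Let
$$Z=\exp\Big(-\sum_t\big(2\operatorname{Re}\langle\mathbf m_t,\mathbf z_t\rangle+\|\mathbf m_t\|^2\big)\Big).$$
Successive Gaussian integration shows that $\mathbb E[Z\,\mathbf 1_{\mathcal A}(\mathbf z+\mathbf m)]=\Pr(\mathbf z\in\mathcal A)$. It also shows that $\exp\sum_t(2\operatorname{Re}\langle\mathbf m_t,\mathbf z_t\rangle-\|\mathbf m_t\|^2)$ has mean 1, so $\mathbb EZ^{-1}\le e^{p/4}$. By the Cauchy–Schwarz inequality,
$$\Pr(\mathbf z+\mathbf m\in\mathcal A)\le e^{p/8}\sqrt{\Pr(\mathbf z\in\mathcal A)}.$$
Remove the conditioning by Jensen's inequality, and sum over $i$ and $k$. ∎

### 3) What the surface can deliver

**Lemma 6.** *For any protocol, with probability at least $0.99$, all rounds $t\le T$ and all sets $S$ satisfy*
$$\sum_{i\in S}|h_t^{d,i}|^2\le C\Lambda_1^2\,N(\rho^2N+|S|).$$

*Proof.* Write
$$h^i=\rho\sum_n\theta_n\hat a_n\hat c_n^i+\rho_2\sqrt{1-\rho_1^2}\sum_n\theta_n\tilde a_n\hat c_n^i+\sqrt{1-\rho_2^2}\sum_n\theta_na_n\tilde c_n^i+d^i.$$
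The vectors $\tilde{\mathbf a}$ and $\tilde{\mathbf c}^i$ are independent of the phases and the estimates. So the second and third terms are conditionally Gaussian, with variances at most $\|\hat{\mathbf c}^i\|^2$ and $\|\mathbf a\|^2$.

Apply Gaussian tail bounds and a union bound over devices and rounds. With probability at least $0.995$, the quantities $\|\mathbf a\|^2,\|\hat{\mathbf a}\|^2,\|\hat{\mathbf c}^i\|^2$ are all at most $C\Lambda_1N$, and the last three terms all have squared modulus at most $C\Lambda_1^2N$.

Let $\hat{\mathbf C}_S$ be the matrix with rows $\hat{\mathbf c}^i$, $i\in S$. For every choice of phases, the squared moduli of the first terms sum to at most $\rho^2\|\hat{\mathbf C}_S\|^2\|\hat{\mathbf a}\|^2$. The operator norm bound [25, Theorem 4.4.5], applied to the real and imaginary parts, states that
$$\Pr\Big(\|\hat{\mathbf C}_S\|>C\big(\sqrt N+\sqrt{|S|}+x\big)\Big)\le4e^{-x^2}.$$
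Take $x^2=C|S|\Lambda_1$. There are at most $m^{|S|}$ sets of each size. So with probability at least $0.995$, $\|\hat{\mathbf C}_S\|^2\le C(N+|S|\Lambda_1)$ for all sets and rounds. Combining the estimates proves the lemma. ∎

### 4) Counting rounds

Put $X_t=\|\mathbf x_t^d\|^2/P_d$. On each regular instance, (1) and Markov's inequality give $\sum_tX_t\le100T$ with probability at least $0.99$.

Call step $k$ *slow* if none of the first $\lfloor1/(100\vartheta)\rfloor$ device queries that hit $k$ has $\xi=1$. Samples are fresh, so each step is slow with probability at least $0.99$. With probability at least $0.98$, at least half of the steps $1,\dots,K-2$ are slow.

By (8) and $q\ge C\Lambda_1^2$, irregularity and the exceptional events of Lemmas 4 and 5 each have probability at most $0.01$. Hence there is a run in which the output hits $K$ and all the favorable events above occur, including that of Lemma 6. Fix such a run. By Lemmas 4 and 5,
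$$0=t_0<t_1<\dots<t_{K-1}\le T.$$

For $1\le k\le K-2$, let $S_k$ be the set of devices that hit $k$ before the first hit of $k+1$. There is no skip, so $|S_k|>B/2$. Put
$$n_k=\sum_{t_{k-1}<t\le t_{k+1}}(1+X_t),\qquad\phi(b)=\frac b{N(\rho^2N+b)\gamma_d}.$$
Then $n_k\ge1$, $\sum_kn_k\le202T$, and $\phi$ is increasing. Sum (10) over $S_k$ and apply Lemma 6:
$$|S_k|\,p/8\le C\Lambda_1^2N(\rho^2N+|S_k|)\,q\gamma_d\,n_k.$$
By (8), this gives
$$n_k\ge c\Lambda_1^{-3}\phi(|S_k|).\tag{11}$$
If $k$ is slow, the devices of $S_k$ make at least $1/(100\vartheta)$ queries in rounds $t_k,\dots,t_{k+1}$. In that case also
$$n_k\ge\frac1{100\,\vartheta\tau|S_k|}.\tag{12}$$

First take $B=2$. Summing (11), (12) and $n_k\ge1$ over the slow steps gives
$$T\ge\frac c{\Lambda_1^3}\frac{L\Delta}{\varepsilon^2}\Big[1+\min_{1\le b\le m}\Big(\phi(b)+\frac{\sigma^2}{b\tau\varepsilon^2}\Big)\Big].\tag{13}$$

Next take $B=\max\{2,\lfloor\min\{m,\rho^2N\}\rfloor\}$. Then $\sqrt B\ge b_1/\sqrt2$ and $\rho^2N+B\le2(\rho^2N+b_1)$. Summing (11) over all $k$ gives
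$$T\ge\frac c{\Lambda_1^3}\frac{L\Delta}{\varepsilon^2}\,\frac{\phi(B/2)}{\sqrt B}\ge\frac c{\Lambda_1^3}\frac{L\Delta}{\varepsilon^2}\,\phi(b_1).\tag{14}$$

Replacing $b$ by $\max\{b,b_1\}$ increases the expression minimized in (13) by at most $\phi(b_1)$. Averaging (13) and (14) therefore proves the theorem. No property of the uplink was used. ∎

## Appendix D. Proof of Corollary 1

For all $m$ and $N$,
$$\frac{\sqrt m}{N+m}\le\frac{b_0}N\le\frac{2b_0}{N+b_0}.$$
So $\gamma_d\le\sqrt m\,\gamma_u$ implies
$$R_u\le1+\frac m{\rho^2(N+m)}+2R_d(b_0).$$
The additive term $m$ in Theorem 1 is absorbed by $L\Delta/\varepsilon^2$.

If $\rho^2N\ge m$, the middle term above is at most 1, and $b_1=b_0$. Also $R_d(b)\le2\phi(b)$ for $b\le m$. Hence the bracket in Theorem 1, minimized over $b$, is at most an absolute constant times the bracket in Theorem 2.

For general $\rho$, the middle term is at most $\rho^{-2}$, and $b_1\ge\rho b_0$. Given $b\in[b_1,m]$, put $b'=\max\{b,b_0\}\le b/\rho$. Then $R_d(b')\le\rho^{-3}\phi(b)$, and the gradient noise term at $b'$ is no larger than at $b$. So the same comparison holds with the factor $C\rho^{-3}$.

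For $\sigma=0$, the minimum is attained at $b=b_0\le N$, which gives (3). ∎
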